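# Tensor Clustering with Unknown Dependence along Every Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic tensor data are often correlated across space, time and samples, and are observed only once. We study a single tensor with a low-rank mean and a separable noise covariance whose factors are unknown and arbitrary. For Gaussian tensors of order $p\ge3$ with dimensions of order $d$, we show that not knowing the covariance costs nothing. A polynomial-time algorithm with no warm start succeeds at signal strength of order $d^{p/4}$, the computational threshold for white noise. It attains the known-covariance estimation error, including its leading constant. It also recovers clusters exactly at the sharp separation, although the samples may be dependent. No sparsity or eigenvalue condition is placed on the covariance. We further determine, up to an arbitrarily small exponent, which tensor shapes allow accurate estimation. With $D$ entries and largest dimension $d_1$, squared error $O(d_1)$ is attainable once $D\ge d_1^{2+\epsilon}$. When $D<d_1^2$, and for every matrix, no estimator improves on the order $D$ attained by the raw data.

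## 1 Introduction

Arrays with a time mode arise in imaging, genomics and online commerce, and their noise is rarely independent along any mode. In brain imaging, for instance, nearby regions fluctuate together, overlapping time windows share measurements, and subjects share scanners. When time windows are being clustered, the samples themselves are dependent. The usual model for such noise is a separable covariance, with one factor per mode (Hoff, 2011). The dynamic tensor clustering method of Sun and Li (2019) stacks the samples, factorizes the resulting tensor, and clusters one factor. They leave the covariances unestimated. In their supplementary experiments, an exchangeable correlation of $0.5$ drives the relative recovery error of every factorization considered close to $2$.

Related theory falls into three groups. The first assumes independent noise entries. There the optimal errors and computational thresholds are well understood (Hopkins et al., 2015; Zhang and Xia, 2018; Han et al., 2022), and unequal variances can be accommodated (Zhou and Chen, 2023). The second fits tensor normal mixtures by EM algorithms (Cai et al., 2021; Mai et al., 2022), and needs independent samples and a good initial value. The third estimates arbitrary separable covariances when the mean is zero (Franks et al., 2026). The strongest such result, by He and Cheng (2026), needs only one tensor with $D\ge Cd_1^2$. For a single matrix with an unknown mean, existing work takes the covariances to be known (Zhang and Mondelli, 2024), or assumes sparse inverses and known groups (Hornstein et al., 2019). These results leave open whether an unknown low-rank mean can be separated from an arbitrary separable covariance using one observation.

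In this article we show that it can. First, we give a polynomial-time algorithm that estimates the covariance whatever the strength of the mean. Second, we estimate the mean and recover the clusters as well as if the covariance were known. Third, we show that the statistical gains from sparsity and fusion survive unknown dependence. Finally, we prove that accurate estimation is impossible for matrices and for tensors with one dominant mode.

The technical obstacle is that a fitted covariance absorbs the signal. After whitening by maximum likelihood, every mode unfolding has a flat spectrum, so the usual spectral initialization carries no information. Moreover, a strong signal is shrunk by an unbounded factor. We prove that this distortion is confined to a few directions, uniformly over all low-rank means. The absorbed signal remains visible in the interaction between two modes. Removing it increases the likelihood, and the process cannot stop until the distortion is small.

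Section 2 gives the model, Section 3 the algorithms, and Section 4 the theory. All proofs are in the Supplementary Materials.

## 2 Model

### 2.1 Clustering via tensor factorization

Stack $N$ samples into a tensor $T\in\mathbb R^{d_1\times\cdots\times d_p}$. Label the modes so that $d_1\ge\cdots\ge d_p\ge2$, and put $D=\prod_jd_j$. The sample mode is denoted by $c$, so that $d_c=N$. It can be any of the modes.

The operator $G=G_1\otimes\cdots\otimes G_p$ multiplies mode $j$ by $G_j$, and $T_{(j)}$ is the $d_j\times(D/d_j)$ unfolding. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a $d\times d$ matrix, $\tau(A)=\operatorname{tr}(A)/d$. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$.

Let $\mathcal M_r$ be the set of tensors whose mode unfoldings all have rank at most $r$. It contains every tensor of CP rank at most $r$. We assume
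$$
T=X+\Sigma^{1/2}W,\qquad X\in\mathcal M_r,\qquad \Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_p, \tag{1}
$$
where the $\Sigma_j$ are unknown positive definite matrices. We call $W$ *Gaussian* if its entries are independent standard normal.

Errors are measured in the Mahalanobis norm $\|A\|_\Sigma=\|\Sigma^{-1/2}A\|_F$. With $r_j=\operatorname{rank}X_{(j)}$, the signal strength is
$$
\lambda=\min_j\sigma_{r_j}\{(\Sigma^{-1/2}X)_{(j)}\}.
$$
In the clustering problem, the mode-$c$ slices of $X$ take $K$ distinct values. We normalize $\max_i(\Sigma_c)_{ii}=1$. The separation $\Delta$ is the smallest Mahalanobis distance between these values with respect to $\otimes_{j\ne c}\Sigma_j$.

### 2.2 Sparsity and fusion structures

For integers $1\le k_j\le d_j$, let $\mathcal C_k$ consist of the tensors in $\mathcal M_r$ whose mode-$j$ slices are piecewise constant in the slice index, with at most $k_j$ pieces, for each $j$. CP factors with $s$ nonzero entries, or with $s$ jumps, give at most $2rs+1$ pieces. Taking $k_j=d_j$ leaves mode $j$ unrestricted.

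### 2.3 A special case: known covariance

If $\Sigma$ is known and $W$ is Gaussian, whitening reduces (1) to the white noise model. This gives three benchmarks.

- The efficient squared error is the dimension of the parameter manifold, which is $\sum_jr_jd_j$ to first order.
- Exact clustering of independent samples requires $\Delta\ge(1-o(1))\sqrt{8\log N}$, even with known centers.
- When all $d_j\asymp d$, known polynomial-time methods need $\lambda\gtrsim d^{p/4}$. The exponent is optimal under planted clique type conjectures (Zhang and Xia, 2018; Brennan and Bresler, 2020).

## 3 Estimation

### 3.1 Optimization algorithm

We use three operations. The first measures departure from whiteness. Put
$$
M_j(Y)=d_jY_{(j)}Y_{(j)}^\top/\|Y\|_F^2 .
$$
We call $Y$ *balanced* if
$$
\sum_j\|M_j(Y)-I\|_F^2/d_j\le1/D. \tag{2}
$$

The second operation, $\mathrm{Trunc}(Y)$, projects each mode $j$ onto the leading $r$ left singular vectors of $Y_{(j)}$. Its error is at most $\sqrt p$ times the distance from $Y$ to $\mathcal M_r$ (De Lathauwer et al., 2000).

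The third operation, $\mathrm{Spec}(Y)$, extracts a signal from a balanced tensor. For a symmetric matrix $A$, write $A^\circ=A-\tau(A)I$. Consider the bilinear form on symmetric matrices
$$
H(A,B)=\langle Y,(A^\circ\otimes B^\circ\otimes I\otimes\cdots\otimes I)Y\rangle .
$$
Let $H'$ be its truncated singular value decomposition of rank $4r^2$, with respect to the Frobenius inner products. Write $H'(A,B)=\operatorname{tr}(A\,H'[B])$ with $H'[B]$ symmetric. Define projectors of rank $2r$ as follows.

- $\Pi_1$ projects onto the leading left singular vectors of $(H'[B_1],H'[B_2],\ldots)$, where the $B_i$ form an orthonormal basis of the symmetric matrices.
- $\Pi_2$ is defined in the same way with modes 1 and 2 exchanged.
- For $k\ge3$, $\Pi_k$ projects onto the leading left singular vectors of $\{(\Pi_1\otimes\Pi_2\otimes I)Y\}_{(k)}$.

Then $\mathrm{Spec}(Y)=(\otimes_j\Pi_j)Y$. The form $H$ is a centered version of the matrix used by Hopkins et al. (2015) for white noise.

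**Algorithm 1: Joint whitening and factorization.** The input is $T$ and $r$.

0. Set $\hat X=0$ and $G_j=I$ for $j\ne c$. Set $G_c=O(T_{(c)}T_{(c)}^\top)^{-1/2}$, where $O$ is a uniformly random orthogonal matrix.
1. While $Y=G(T-\hat X)$ is not balanced, take the $j$ with the largest term in (2), and replace $G_j$ by $M_j(Y)^{-1/2}G_j$. Then rescale $G_c$ so that $\|Y\|_F^2=D$.
2. Compute $X^+=G^{-1}\mathrm{Trunc}\{G\hat X+\mathrm{Spec}(Y)\}$.
3. If $\|G(T-X^+)\|_F^2<D-1$, set $\hat X=X^+$ and return to Step 1. Otherwise output $\hat X$, $G$ and $\hat\Sigma=(G^\top G)^{-1}$.

Step 1 is the flip-flop, or tensor scaling, iteration (Dutilleul, 1999; Bürgisser et al., 2018). Each update uses products and singular value decompositions of matrices of size polynomial in $D$. We treat these operations as exact.

**Algorithm 2: Refinement and clustering.** The input is $T$, the ranks $r_j$, and $K$.

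1. Run Algorithm 1. Let $V_j$ hold the leading $r_j$ left singular vectors of $(G\hat X)_{(j)}$.
2. Let $\hat\Pi_j$ project onto the leading $r_j$ left singular vectors of $(GT)_{(j)}(\otimes_{k\ne j}V_k)$. Output $\tilde X=G^{-1}(\otimes_j\hat\Pi_j)GT$.
3. Apply a constant-factor approximation to $K$-means (Kanungo et al., 2004) to the rows of $\Xi=T_{(c)}(\otimes_{j\ne c}G_j^\top V_j)$. Assign each row to the nearest fitted center.

Step 2 is one round of higher-order orthogonal iteration, which is known to give optimal rates for white noise (Luo et al., 2021).

### 3.2 Tuning

Algorithm 1 needs only an upper bound $r$ on the rank. Under the conditions of Theorem 2 below, the exact ranks can be read from its output. By Weyl's inequality, $r_j$ is the number of singular values of $(G\hat X)_{(j)}$ above a suitable constant multiple of $(Dd_1/d_2)^{1/4}$.

## 4 Theory

### 4.1 Theory with a general error tensor

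Throughout, $p$, $r$ and $\epsilon>0$ are fixed, and $C$ denotes constants depending only on them. The constant $C_0$ is sufficiently large in terms of the same quantities.

**Assumption 1.** $p\ge3$, $d_p\ge C_0$, and $D\ge d_1^{2+\epsilon}$.

The noise enters through the following form in symmetric matrices:
$$
\Psi(A_1,\ldots,A_p)=\langle W,(A_1\otimes\cdots\otimes A_p)W\rangle-\prod_j\operatorname{tr}A_j .
$$

**Assumption 2.** For some $\delta$ with $d_1/\sqrt D\le\delta\le d_1^{-\epsilon/3}$, the following hold.

(a) For all $j\ne k$ and all symmetric $A_1,\ldots,A_p$,
$$
|\Psi(A_1,\ldots,A_p)|\le\frac{\delta D}{\sqrt{d_jd_k}}\|A_j\|_F\|A_k\|_F\prod_{l\ne j,k}\|A_l\|.
$$

(b) For all $j$, $|\Psi(A_1,\ldots,A_p)|\le\delta D/d_j$ whenever $A_j$ is a rank-one projector and each other $A_k$ is the identity or a rank-one projector.

Part (a) strengthens the quantum expansion condition of Franks et al. (2026) by allowing arbitrary bounded matrices in the remaining modes.

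**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\delta\sqrt{d_1/d_2}\le1/C_0$. For every $X\in\mathcal M_r$ and every separable $\Sigma$, Algorithm 1 stops after at most*
$$
CD\{1+\log(1+\|X\|_\Sigma)+\log\operatorname{cond}(\Sigma)\}
$$
*updates. Its output satisfies*
$$
\|\hat X-X\|_\Sigma^2\le\frac{C\delta D}{\sqrt{d_1d_2}},\qquad
\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\le C\delta\sqrt{d_1/d_2}.
$$

The theorem is deterministic, and it places neither an upper nor a lower bound on the signal. The condition number affects only the running time, through its logarithm.

**Corollary 1.** *Suppose Assumption 1 holds and $W$ is Gaussian. With probability at least $1-e^{-d_1}$, Assumption 2 holds with $\delta=Cd_1/\sqrt D$. On this event, if $d_1^3/(d_2D)$ is below a sufficiently small constant,*
$$
\|\hat X-X\|_\Sigma\le C(Dd_1/d_2)^{1/4},\qquad
\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\le C\sqrt{d_1^3/(d_2D)} .
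$$

When $d_1\asymp d_2$, the covariance error is $O(d_1/\sqrt D)$. This is the optimal rate for estimating $\Sigma_1$ from $D/d_1$ independent vectors. It therefore cannot be improved even if $X$ and all other factors are known.

### 4.2 Theory for estimation and clustering

Our main result matches the benchmarks of Section 2.3.

**Theorem 2.** *Suppose Assumption 1 holds and $W$ is Gaussian. For each $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma,p,r,\epsilon$, with the following property. If*
$$
d_p\ge C_\gamma,\qquad D\ge C_\gamma d_1^3/d_2,\qquad \lambda\ge C_\gamma(Dd_1/d_2)^{1/4},
$$
*then for every separable $\Sigma$, with probability at least $1-e^{-d_1/C_\gamma}$,*
$$
\|\tilde X-X\|_\Sigma^2\le(1+\gamma)\sum_jr_jd_j .
$$
*Suppose also that $K$ is fixed, that each cluster contains at least a fixed fraction of the samples, and that*
$$
\Delta\ge\big(1+\gamma\sqrt{d_1/N}\big)\sqrt{8\log N}.
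$$
*Then Algorithm 2 recovers all clusters exactly with probability tending to one as $N\to\infty$, uniformly in $\Sigma$.*

When all $d_j\asymp d$ and $d$ is large, the shape conditions hold for every $p\ge3$. The signal condition becomes $\lambda\gtrsim d^{p/4}$, and all three benchmarks are attained. The covariance $\Sigma_c$ between samples is unrestricted.

The next result covers every shape in Assumption 1 and needs no signal condition. Its estimator is not claimed to be computable in polynomial time.

**Theorem 3.** *Suppose Assumption 1 holds, $W$ is Gaussian, and $X\in\mathcal C_k$. Put $\bar k=\sum_jk_j\log(ed_j/k_j)$. Replace Step 2 of Algorithm 1 by $X^+\in\arg\min_{A\in\mathcal C_k}\|G(T-A)\|_F$. With probability at least $1-e^{-d_1}-e^{-\bar k}$, the algorithm stops, and its last $X^+$ and $\hat\Sigma$ satisfy*
$$
\|X^+-X\|_\Sigma^2\le C(\bar k+d_1^3/D),\qquad
\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\le Cd_1/\sqrt D .
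$$

For comparable dimensions, $d_1^3/D=O(1)$, so the white noise rate $\bar k$ is retained. Without sparsity or fusion, the squared error is $O(d_1)$ whenever $D\ge d_1^{2+\epsilon}$. The exponent $2$ cannot be lowered.

**Theorem 4.** *Suppose $W$ is Gaussian, and either $p=2$ or $D<d_1^2$. Every estimator $\check X$ satisfies*
$$
\sup_{X\in\mathcal M_1,\ \Sigma}\mathbb P\big(\|\check X-X\|_\Sigma^2\ge D/8\big)\ge1-e^{-D/32}.
$$
*This holds even if $\Sigma_2,\ldots,\Sigma_p$ are known.*

Since $\mathbb E\|T-X\|_\Sigma^2=D$, in these shapes even a rank-one mean cannot be estimated at a better rate than by the raw data.

Three cases remain open. We do not treat tensors with $d_1^2\le D<d_1^{2+\epsilon}$. When $d_1\gg d_2$, we do not know whether the factors $d_1/d_2$ in Theorem 2 are necessary. Finally, model (1) does not cover covariance factors that differ between clusters.

---

# Supplementary Materials

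Replacing $T,X,\hat X$ by their images under $\Sigma^{-1/2}$, and $G$ by $G\Sigma^{1/2}$, leaves $GT$ and $G\hat X$ unchanged. In Sections S.1–S.5 we use these coordinates, so that $T=X+W$. In Algorithm 1, only the initial value of $G$ then depends on $\Sigma$.

## S.1 Auxiliary lemmas

Assumptions 1 and 2 hold throughout this section. Put
$$
\omega^2=\delta D/d_1,\qquad \Lambda^2=\delta D/\sqrt{d_1d_2},
$$
so that $1\le\omega\le\Lambda$. Assumption 2(b) gives $\langle W,x_1\otimes\cdots\otimes x_p\rangle^2\le2\omega^2$ for unit vectors $x_j$. A tensor in $\mathcal M_{2r}$ is a sum of at most $(2r)^p$ orthogonal rank-one tensors. Hence
$$
|\langle W,A\rangle|\le C\omega\|A\|_F\qquad(A\in\mathcal M_{2r}). \tag{S1}
$$
For $P=\otimes_jP_j$ with positive definite factors, define the profile objective
$$
\ell_R(P)=\log\langle R,PR\rangle-\sum_jd_j^{-1}\log\det P_j .
$$
It is unchanged when any $P_j$ is rescaled.

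Lemma 1 describes how a low-rank tensor of any size is absorbed by whitening.

**Lemma 1.** *Let $L\in\mathcal M_{2r}$ and $R=W+L$. Then every $R_{(j)}$ has full row rank, and $\ell_R\ge\log(D/2)$.*

*Suppose further that $GR$ is balanced and $\|GR\|_F^2=D$, and put $s=\|GL\|_F$. Then $s^2\le CD/d_1$, and the factors of $G$ can be rescaled, without changing $G$, so that $\|G_j\|\le2$ and*
$$
\|G_jG_j^\top-I\|\le C\Big(\delta+\frac{s^2d_j}D\Big),\qquad
\|G_jG_j^\top-I\|_F\le C\Big(\delta\sqrt{d_j}+\frac{s^2d_j}D\Big). \tag{S2}
$$

*Proof.* For a tuple $B$ of symmetric matrices, define
$$
\Phi_j^R(B)=\frac{d_j}DR_{(j)}(\otimes_{k\ne j}B_k)R_{(j)}^\top,\qquad
\Psi_j(B)=\Phi_j^W(B)-\prod_{k\ne j}\tau(B_k)\,I .
$$
The difference $\Phi_j^R-\Phi_j^W$ has rank at most $4r$. The map $\Psi_j$ is multilinear, and $\operatorname{tr}\{A\Psi_j(B)\}$ equals $d_j/D$ times $\Psi$ with $A$ in position $j$. Assumption 2 gives three bounds:

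- (i) $\|\Phi_j^W(B)\|\le2\prod_{k\ne j}\|B_k\|$, and so $\|\Psi_j(B)\|\le3\prod_{k\ne j}\|B_k\|$.
- (ii) If $B_k=\alpha_kI+J_k$, then $\|\Psi_j(B)\|\le\delta\prod_{k\ne j}(|\alpha_k|+\|J_k\|_*)$.
- (iii) For $k\ne j$, $\|\Psi_j(B)\|_F\le\delta\sqrt{d_j/d_k}\,\|B_k\|_F\prod_{l\ne j,k}\|B_l\|$.

Here (i) follows from $\|\Phi_j^W(I)\|\le1+\delta$. Bound (ii) follows from part (b) and the spectral decompositions of the $J_k$. Bound (iii) is part (a).

Call a positive semidefinite tuple $P$ *normalized* if $\tau(P_j)=1$ for all $j$. Call a normalized tuple $P^+$ a *response* to $P$ if, for every $j$ and with $G_j=(P_j^+)^{1/2}$,
$$
G_j\Phi_j^R(P)G_j=\nu_jM_j\quad\text{for some }\nu_j>0\text{ and }\|M_j-I\|\le\delta. \tag{S3}
$$
Let $\mathcal K_t$ be the set of normalized tuples with $\|P_k\|\le3$ that admit symmetric decompositions
$$
P_k=(\alpha_kI+J_k)+E_k+F_k,\qquad
|\alpha_k|+\|J_k\|_*\le r_0,\quad \|E_k\|\le a_t,\quad \|F_k\|_F\le b_t\sqrt{d_k}.
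$$
Here $r_0=44r\,3^p$, $a_0=0$ and $b_0=3$, and
$$
a_{t+1}=C_1(a_t+\delta),\qquad b_{t+1}=C_1\delta b_t
$$
for a large constant $C_1=C_1(p,r)$. These sets are compact and convex, and they contain the identity tuple. The set $\mathcal K_0$ contains every normalized tuple with all $\|P_k\|\le3$.

Take $t_0=\lceil3/(2\epsilon)\rceil+1$. Then $a_t\le C\delta\le1$ for $t\le t_0$, and $b_{t_0}\sqrt{d_1}\le C\delta$. The proof now has five steps.

*Step 1: If $P\in\mathcal K_t$ with $t\le t_0$, and $P^+\in\mathcal K_0$ is a response to $P$, then $P^+\in\mathcal K_{t+1}$.*

Expand $\Psi_j(P)$ over the three parts of each $P_k$, all of which have bounded operator norm. Apply (iii) to the terms containing some $F_k$. Apply (i) to the other terms containing some $E_k$, and (ii) to the remaining term. This gives $\Psi_j(P)=E+F$ with
$$
\|E\|\le C(a_t+\delta),\qquad \|F\|_F\le C\delta b_t\sqrt{d_j},
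$$
where the constants depend only on $p$ and $r$. Since $\Phi_j^W(P)=I+\Psi_j(P)$, equation (S3) reads
$$
P_j^+=\nu_jI-G_j(\Phi_j^R-\Phi_j^W)G_j+\{\nu_j(M_j-I)-G_jEG_j\}-G_jFG_j .
$$
By (i), $\|G_j\Phi_j^WG_j\|\le2\cdot3^p$. This matrix agrees with $\nu_jM_j$ on a nonzero subspace, because $d_j>4r$. Hence $\nu_j\le4\cdot3^p$. The second term in the display therefore has rank at most $4r$ and norm at most $10\cdot3^p$. The display is thus a decomposition of the required form.

*Step 2: If $P\in\mathcal K_{t_0}$, then $\|\Psi_j(P)\|\le C\delta$ and $\Phi_j^R(P)\succeq0.9I$. Moreover, every response to $P$ has $\|P_j^+\|\le2$.*

Now $\|E_k+F_k\|\le C\delta$, so the first claim follows from (i) and (ii).

Fix $k\ne j$, and let $\Pi$ project onto the column space of $P_k^{1/2}L_{(k)}$. Form $P'$ by replacing $P_k$ with $P_k'=P_k^{1/2}\Pi^\perp P_k^{1/2}$. Then
$$
0\preceq P_k'\preceq P_k,\qquad P_k'L_{(k)}=0,\qquad \|P_k-P_k'\|_*\le6r .
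$$
The last bound shows that $\|\Psi_j(P')\|\le C\delta$ as well. Consequently,
$$
\Phi_j^R(P)\succeq\Phi_j^R(P')=\Phi_j^W(P')\succeq(1-6r/d_k-C\delta)I\succeq0.9I .
$$
All but $4r$ eigenvalues of $\Phi=\Phi_j^R(P)$ are at most $1+C\delta$, so $\tau(\Phi^{-1})\ge0.9$. By (S3), $P_j^+$ lies between $(1-\delta)\nu_j\Phi^{-1}$ and $(1+\delta)\nu_j\Phi^{-1}$. Since $\tau(P_j^+)=1$,
$$
\|P_j^+\|\le\frac{1+\delta}{0.81(1-\delta)}\le2 .
$$

*Step 3: An exact solution exists.*

On $\mathcal K=\bigcap_{t\le t_0}\mathcal K_t$, consider the continuous map that sends $P$ to the normalized tuple proportional to $(\Phi_j^R(P)^{-1})_j$. Its value is a response to $P$. By Step 2 and then Step 1, it maps $\mathcal K$ into itself.

Brouwer's theorem gives a fixed point $P^*$. It is positive definite and satisfies $\|P_j^*\|\le2$ and $M_j(P^{*1/2}R)=I$ for all $j$. In particular, each $R_{(j)}$ has full row rank.

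*Step 4: Every balanced solution is bounded.*

We use the geodesic convexity of the likelihood (Wiesel, 2012). Give the product of the positive definite cones its complete invariant metric, in which the geodesic $t\mapsto(P_j^{1/2}e^{tA_j}P_j^{1/2})_j$ has squared speed $\sum_j\|A_j\|_F^2/d_j$. Along a geodesic, $\ell_R$ is the logarithm of a positive combination of exponentials plus a linear function. It is therefore convex. Its squared gradient norm is the left side of (2) at $Y=P^{1/2}R$. Thus $P^*$ is a global minimizer.

The gradient is bounded, so the negative gradient flow $P(t)$ exists for all time. By convexity, the gradient norm does not increase along the flow. Hence
$$
\|\nabla\ell_R(P(t))\|^2\le\{\ell_R(P(0))-\ell_R(P^*)\}/t .
$$
It follows that $\mathcal B=\{P:\|\nabla\ell_R(P)\|^2\le1/D\}$ is path connected. Indeed, join two of its points by any path and apply the flow. The endpoints stay in $\mathcal B$, and by compactness the whole path lies in $\mathcal B$ after a finite time. Normalization is continuous and preserves $\mathcal B$, so the normalized elements of $\mathcal B$ also form a connected set.

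Each normalized $P\in\mathcal B$ is a response to itself, because (2) gives $\|M_j-I\|\le\sqrt{d_j/D}\le\delta$. If $\max_j\|P_j\|\le3$, repeated use of Step 1 puts $P$ in $\mathcal K_{t_0}$. Step 2 then gives $\max_j\|P_j\|\le2$. So the continuous function $\max_j\|P_j\|$ omits $(2,3]$ on a connected set, and is at most $2$ at $P^*$. Every normalized $P\in\mathcal B$ therefore satisfies
$$
\|P_j\|\le2,\qquad \|\Psi_j(P)\|\le C\delta .
$$

*Step 5: The bounds.*

Temporarily rescale all $G_j$ so that $P_j=G_j^\top G_j$ is normalized. With this scaling, write $S=GL$, $Z=GW$, $Y=S+Z$, $s=\|S\|_F$ and $\nu=\|Y\|_F^2/D$. As in Step 1, $\nu\le C$.

Let $\Pi$ project onto the column space of $S_{(1)}$. By (S1) and (2),
$$
s^2=\langle S,Y\rangle-\langle S,Z\rangle\le s\|\Pi Y_{(1)}\|_F+C\omega s\le Cs\sqrt{D/d_1}.
$$
Next, expanding $Y_{(j)}Y_{(j)}^\top$ gives
$$
G_jG_j^\top-\nu I=\nu\{M_j(Y)-I\}-G_j\Psi_j(P)G_j^\top-\frac{d_j}D\big(S_{(j)}Y_{(j)}^\top+Z_{(j)}S_{(j)}^\top\big).
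$$
The first two terms have norm at most $C\delta$. The third has rank at most $4r$. Also $\|Z_{(j)}S_{(j)}^\top\|\le C\omega s$ by (S1), so the third term has norm at most
$$
C(s^2+\omega s)d_j/D\le C(\delta+s^2d_j/D).
$$
Applying $\tau$ yields $|1-\nu|\le C(\delta+s^2/D)\le1/2$. Multiplying $G_1$ by $\nu^{-1/2}$ restores the original $G$ and proves (S2).

Finally, the bound $\nu\ge1/2$ also applies at $P^*$, and $\det P_j^*\le1$. Thus $\ell_R\ge\ell_R(P^*)\ge\log(D/2)$. $\square$

Lemma 2 shows that the absorbed signal can still be found.

**Lemma 2.** *In Step 2 of Algorithm 1, put $s=\|G(X-\hat X)\|_F$ and $s^+=\|G(X-X^+)\|_F$. Then $s^+\le s/2+C\Lambda$.*

*Proof.* Apply Lemma 1 with $L=X-\hat X$. Write $Y=S+Z$ with $S=GL$ and $Z=GW$. Set
$$
\eta^2=\Lambda^2+\Lambda s+s^2/\sqrt{d_2},\qquad H_S(A,B)=\langle S,(A\otimes B\otimes I)S\rangle .
$$

*Step 1: $\|H-H_S\|\le C\eta^2$.* Let $\|A\|_F=\|B\|_F=1$. Replacing $A,B$ by $A^\circ,B^\circ$ changes $H_S(A,B)$ by at most $2s^2/\sqrt{d_2}$. The cross terms between $S$ and $Z$ are at most $C\omega s$ by (S1). With $P_k=G_k^\top G_k$, the noise term equals
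$$
\Psi(G_1^\top A^\circ G_1,G_2^\top B^\circ G_2,P_3,\ldots,P_p)
+\operatorname{tr}(A^\circ G_1G_1^\top)\operatorname{tr}(B^\circ G_2G_2^\top)\prod_{k\ge3}\operatorname{tr}P_k .
$$
The first summand is at most $C\Lambda^2$ in absolute value by Assumption 2(a). Since $A^\circ$ and $B^\circ$ are traceless, (S2) bounds the second by
$$
\frac{CD}{d_1d_2}\Big(\delta\sqrt{d_1}+\frac{s^2d_1}D\Big)\Big(\delta\sqrt{d_2}+\frac{s^2d_2}D\Big)
\le C\Big(\delta\Lambda^2+\frac{\delta s^2}{\sqrt{d_2}}+\frac{s^4}D\Big)\le C\eta^2 .
$$
The last inequality uses $s^2\le CD/d_1$.

*Step 2: The first two modes.* The form $H_S$ has rank at most $4r^2$, so $\|H'-H_S\|_F\le C\eta^2$. The matrix $\mathbf H_S=(H_S[B_1],H_S[B_2],\ldots)$ has rank at most $2r$. By the optimality of $\Pi_1$,
$$
\|\Pi_1^\perp\mathbf H_S\|_F\le2\|H'-H_S\|_F\le C\eta^2 .
$$
If $B$ projects onto the column space of $S_{(2)}$, then $H_S[B]=S_{(1)}S_{(1)}^\top$ and $\|B\|_F\le\sqrt{2r}$. Therefore
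$$
\|\Pi_1^\perp S_{(1)}\|_F^2=\operatorname{tr}(\Pi_1^\perp H_S[B])\le2r\|\Pi_1^\perp\mathbf H_S\|_F\le C\eta^2 .
$$
The same argument applies to mode 2.

*Step 3: The other modes.* Let $Y'$ and $S'$ be the images of $Y$ and $S$ under $\Pi_1\otimes\Pi_2\otimes I$. For $k\ge3$ and a unit vector $x$, expand $x^\top Y'_{(k)}Y_{(k)}'^\top x$ as in Step 1.

The cross terms are at most $C\omega s$. The noise term is within $C\Lambda^2$ of $\beta\,x^\top G_kG_k^\top x$, where $\beta\le CD/(d_1d_2d_k)$ is a product of traces that does not depend on $x$. By (S2), $\beta\|G_kG_k^\top-I\|\le C\eta^2$. Hence
$$
\|Y'_{(k)}Y_{(k)}'^\top-\beta I-S'_{(k)}S_{(k)}'^\top\|\le C\eta^2 .
$$
Since $S'_{(k)}$ has rank at most $2r$, Weyl's inequality gives $\|\Pi_k^\perp S'_{(k)}\|_F^2\le C\eta^2$.

Finally, $\|(\otimes_j\Pi_j)Z\|_F\le C\omega$ by (S1). Together these bounds give $\|\mathrm{Spec}(Y)-S\|_F\le C\eta$. As $G\hat X+S=GX\in\mathcal M_r$, truncation yields $s^+\le(1+\sqrt p)C\eta$. This is at most $s/2+C\Lambda$ when $d_2\ge C_0$. $\square$

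## S.2 Proof of Theorem 1

*Step 1: Termination.* We track $\ell=\ell_{T-\hat X}(G^\top G)$. By Lemma 1, all inverses in the algorithm exist and $\ell\ge\log(D/2)$.

A scaling update preserves $\|Y\|_F$. If $\mu_i$ are the eigenvalues of $M_j(Y)$, it lowers $\ell$ by
$$
\frac1{d_j}\sum_i(\mu_i-1-\log\mu_i)\ge\frac{\min\{\|M_j(Y)-I\|_F^2,1\}}{Cd_j}.
$$
This is at least $1/(CD)$ for each update in Step 1. An accepted update of $\hat X$ lowers $\ell$ by at least $1/D$.

Up to a rotation and a scalar, Step 0 is a scaling update from $G=\Sigma^{1/2}$. The initial value of $\ell$ is therefore at most $\log\|X+W\|_F^2+\log\operatorname{cond}(\Sigma)$. Since $\|W\|_F^2\le2D$, the bound on the number of updates follows.

*Step 2: Accuracy.* At termination, Lemma 2 and (S1) give
$$
\begin{aligned}
1&\ge\|G(T-\hat X)\|_F^2-\|G(T-X^+)\|_F^2\\
&=s^2-(s^+)^2+2\langle GW,G(X^+-\hat X)\rangle\\
&\ge s^2-(s^+)^2-C\omega(s+s^+)\\
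&\ge s^2/2-C\Lambda^2 .
\end{aligned}
$$
Thus $s\le C\Lambda$. By (S2),
$$
\|G_j^\top G_j-I\|\le C(\delta+\Lambda^2d_1/D)\le C\delta\sqrt{d_1/d_2}\le1/2 .
$$
This proves the covariance bound. It also gives $\|G^{-1}\|\le C$, and hence $\|\hat X-X\|_F\le C\Lambda$. $\square$

## S.3 Proof of Corollary 1

We verify Assumption 2. The error bounds then follow from Theorem 1.

*Step 1: Part (b).* For a nonempty set $J$ of modes, put $n_J=\prod_{k\notin J}d_k$. Consider $\Psi$ with $A_k=x_ky_k^\top$ for $k\in J$ and $A_k=I$ otherwise, where $x_k,y_k$ are unit vectors. This is a centered Gaussian quadratic form whose matrix has Frobenius norm $\sqrt{n_J}$ and operator norm one. It is multilinear in the vectors.

The Hanson–Wright inequality and a union bound over $1/(4p)$-nets of the spheres give, simultaneously for all $J$,
$$
\sup|\Psi|\le C\big(\sqrt{n_Jd_1}+d_1\big) \tag{S4}
$$
with probability at least $1-e^{-2d_1}$. For $j\in J$, the right side is at most $Cd_1\sqrt D/d_j$. This is part (b). Taking $J$ to be all modes also gives
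$$
|\langle W,A\rangle|\le C\sqrt{d_1}\,\|A\|_F\qquad(A\in\mathcal M_{2r}). \tag{S5}
$$

*Step 2: An expectation bound.* Fix $j\ne k$, and view $W$ as $n=D/(d_jd_k)$ independent matrices $W_i$ of size $d_j\times d_k$. For a symmetric $n\times n$ matrix $Q$ with $\|Q\|\le1$, let
$$
f_Q(W)=\sup_{\|A\|_F,\|B\|_F\le1}\big|\langle W,(A\otimes B\otimes Q)W\rangle-\operatorname{tr}A\operatorname{tr}B\operatorname{tr}Q\big|,
$$
where $A$ and $B$ are symmetric.

Let $W'$ be an independent copy of $W$. Apply Jensen's inequality, pass to the independent pair $(W\pm W')/\sqrt2$, and diagonalize $Q$. If $q_i$ are its eigenvalues, we obtain
$$
\mathbb Ef_Q\le2\,\mathbb E\|M\|,\qquad M=\sum_iq_iW_i\otimes W_i' .
$$
We bound this by the trace comparison of Haagerup and Thorbjørnsen (1999) and Pisier (2012). For $\mathbf i=(i_1,\ldots,i_{2t})$, put $m(\mathbf i)=\mathbb E\operatorname{tr}(W_{i_1}W_{i_2}^\top\cdots W_{i_{2t}}^\top)$. Wick's formula shows that
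$$
0\le m(\mathbf i)\le m_*:=\mathbb E\operatorname{tr}(W_1W_1^\top)^t .
$$
Since $\sum_i|q_i|W_i$ has the law of $\|q\|_2W_1$,
$$
\mathbb E\operatorname{tr}(MM^\top)^t=\sum_{\mathbf i}m(\mathbf i)^2\prod_lq_{i_l}
\le m_*\sum_{\mathbf i}m(\mathbf i)\prod_l|q_{i_l}|=m_*^2\|q\|_2^{2t}.
$$
For $t=d_1$ we have $m_*^{1/(2t)}\le C\sqrt{d_1}$. Thus $\mathbb Ef_Q\le Cd_1\sqrt n$.

*Step 3: Uniformity in $Q$.* On the event (S4), every contraction of $W$ with unit vectors in modes $j$ and $k$ has squared norm at most $C(n+d_1)$. Diagonalizing $A$ and $B$ then shows that $\|(A\otimes B\otimes Q)W\|_F\le C\sqrt{n+d_1}$. Hence $f_Q$ is $C\sqrt{n+d_1}$-Lipschitz on this event.

Extend it to the whole space with the same Lipschitz constant. By Step 2 and Markov's inequality, the extension has median at most $Cd_1\sqrt n$. By Gaussian concentration, it exceeds $Cd_1\sqrt n+Cu\sqrt{n+d_1}$ with probability at most $e^{-u^2/2}$.

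Apply this to $Q=\otimes_{l\ne j,k}A_l$, where each $A_l$ ranges over a $1/(2p)$-net of the symmetric operator norm unit ball. There are at most $\exp(Cd_*^2)$ choices, with $d_*=\max_{l\ne j,k}d_l$. Take $u=C(d_*+\sqrt{d_1})$. Because $d_*\le\min(n,d_1)\le\sqrt{nd_1}$, we have $u\sqrt{n+d_1}\le Cd_1\sqrt n$.

By multilinearity, the supremum over all $A_l$ is at most twice the maximum over the nets. Since $d_1\sqrt n=(d_1/\sqrt D)\,D/\sqrt{d_jd_k}$, a union bound over $j,k$ proves part (a). $\square$

## S.4 Proof of Theorem 2

Let $\theta>0$ be small in terms of $\gamma$. By Corollary 1, we can choose $C_\gamma$ so that $\|G_j^\top G_j-I\|$, $\Lambda/\lambda$ and $\sqrt{d_1}/\lambda$ are all at most $\theta$. Left orthogonal factors of the $G_j$ affect neither $\tilde X$ nor the distances between rows of $\Xi$. We may therefore assume that $\|G_j-I\|\le\theta$.

Put $S=GX$ and $Z=GW$. Let $U_j$ be an orthonormal basis of the column space of $X_{(j)}$.

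*Step 1: Projected noise.* With probability at least $1-Ce^{-\theta^2d_1/2}$, for all $j$,
$$
\|W_{(j)}(\otimes_{k\ne j}U_k)\|\le\sqrt{d_j}+C\theta\sqrt{d_1},\qquad
\|(\otimes_kU_k^\top)W\|_F\le C\theta\sqrt{d_1}. \tag{S6}
$$
These are the standard bounds for a Gaussian matrix with a bounded number of columns, and for a Gaussian vector of bounded dimension.

By (S5), they remain true, with a larger $C$, when each $U_k$ is replaced by any matrix within $C\theta$ of it, even a data-dependent one. In particular, they hold for $Z$ and orthonormal bases of any subspaces within angle $C\theta$ of the $U_k$. By Wedin's theorem, the $V_k$ are such bases.

*Step 2: Estimation.* Fix $j$ and put $V=\otimes_{k\ne j}V_k$. Let $Q$ hold the leading $r_j$ right singular vectors of $(S+Z)_{(j)}V$. The matrix $S_{(j)}V$ has rank $r_j$, and its smallest nonzero singular value is at least $\lambda/2$.

Wedin's theorem and (S6) show that the range of $\hat\Pi_j$ is within angle $C\theta$ of $U_j$. They also show that the range of $VQ$ is within angle $C\theta$ of the row space of $S_{(j)}VV^\top$, and hence of the row space of $S_{(j)}$. Since $\hat\Pi_j^\perp(S+Z)_{(j)}VQ=0$,
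$$
\begin{aligned}
\|\hat\Pi_j^\perp S_{(j)}\|_F&\le(1+C\theta)\|\hat\Pi_j^\perp S_{(j)}VQ\|_F\\
&\le(1+C\theta)\|Z_{(j)}VQ\|_F\le\sqrt{r_jd_j}+C\theta\sqrt{d_1}.
\end{aligned}
$$
With $\hat\Pi=\otimes_j\hat\Pi_j$, it follows that
$$
\|\hat\Pi(S+Z)-S\|_F^2\le\sum_j\|\hat\Pi_j^\perp S_{(j)}\|_F^2+\|\hat\Pi Z\|_F^2\le\sum_jr_jd_j+C\theta d_1 .
$$
Applying $G^{-1}$ proves the first assertion.

*Step 3: The reduced data.* Rescale $G_j$, $j\ne c$, so that $\tau(G_j^\top G_j)=1$. This multiplies $\Xi$ by a scalar and does not affect the clustering. Put
$$
\Gamma=\otimes_{j\ne c}G_j^\top V_j,\qquad E=W_{(c)}\Gamma,\qquad \Pi=U_cU_c^\top .
$$
By Step 1, $\|E\|\le h\sqrt N$, where $h=1+C\theta\sqrt{d_1/N}$. With $\dagger$ denoting the pseudoinverse,
$$
\Xi=\Sigma_c^{1/2}X_{(c)}\big(\Gamma+X_{(c)}^\dagger E\big)+\Sigma_c^{1/2}\Pi^\perp E. \tag{S7}
$$
The rows of $\Sigma_c^{1/2}X_{(c)}$ are the cluster means, whitened in the modes other than $c$. They lie in the range of $\otimes_{j\ne c}U_j$. The matrix $\Gamma+X_{(c)}^\dagger E$ is within $C\theta$ of an orthonormal basis of that range. The rows of the first term in (S7) are therefore constant on clusters, with separation $\Delta'\ge(1-C\theta)\Delta$.

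*Step 4: The row errors.* After Step 0 of Algorithm 1, the rows of $(GT)_{(c)}$ form a uniformly random orthonormal basis of the row space of the observed unfolding. The matrices $G_j$ and $V_j$, $j\ne c$, are functions of this tensor. So the conditional law of $\Gamma$ given the data does not change when an invertible matrix is applied along mode $c$.

Rotations of mode $c$ that fix $U_c$ preserve both $X$ and the law of $W$. Consequently, $E$ has the same law as $OE$, where $O$ is an independent uniform rotation of the orthogonal complement of $U_c$.

The rows of $\Sigma_c^{1/2}$ have norm at most one. In this representation, the $i$th row $e_i$ of the second term in (S7) thus satisfies $\|e_i\|\le\|E\|\rho_i$. Given $E$, the variable $\rho_i$ is the length of the projection of a uniform unit vector in $\mathbb R^{N-r_c}$ onto a subspace of dimension at most $q=r^{p-1}$. We have $\mathbb E\rho_i^2\le q/(N-r)$, and concentration on the sphere gives
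$$
\mathbb P\Big(\rho_i>\frac{\sqrt q+u}{\sqrt{N-r-1}}\Big)\le e^{-u^2/2}.
$$
Take $u=(1+\theta)\sqrt{2\log N}$. A union bound, which needs no independence between rows, shows that with probability tending to one,
$$
\max_i\|e_i\|\le(1+2\theta)h\sqrt{2\log N}\le(1-\gamma/3)\Delta'/2 .
$$
Markov's inequality also gives $\sum_i\|e_i\|^2=O_P(h^2N)=o_P(N\Delta'^2)$.

The approximate $K$-means solution therefore has cost $o_P(N\Delta'^2)$. Each cluster has size of order $N$, so each of the $K$ centers in (S7) is within $o_P(\Delta')$ of a fitted center. These fitted centers must be distinct. The bound on $\max_i\|e_i\|$ now shows that every row is assigned correctly. $\square$

## S.5 Proof of Theorem 3

We work on the event of Section S.3. The set $\mathcal C_k$ is closed, so $X^+$ exists. With $A=X^+-X\in\mathcal M_{2r}$, optimality gives
$$
\|GA\|_F^2\le2\langle GW,GA\rangle. \tag{S8}
$$
By Lemma 1 and (S1), $s^+\le C\omega$. Section S.2 therefore applies with $\omega$ in place of $\Lambda$. The algorithm stops, and at termination
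$$
\|G_j^\top G_j-I\|\le C(\delta+\omega^2d_1/D)\le C\delta .
$$
This is the covariance bound.

By telescoping, $(G^\top G-I)A$ is a sum of $p$ tensors in $\mathcal M_{2r}$, each of norm at most $C\delta\|A\|_F$. Hence (S5) and (S8) give
$$
\|A\|_F^2\le C|\langle W,A\rangle|+C\delta\sqrt{d_1}\,\|A\|_F .
$$
The tensor $A$ lies in a tensor product of subspaces of dimensions at most $2k_j$. These subspaces are determined by $\Sigma$ and the breakpoints of $X$ and $X^+$, so there are at most $e^{2\bar k}$ possibilities.

On each such product, the restriction of $W$ is standard Gaussian. Its largest inner product with a unit rank-one tensor exceeds $C(\sum_jk_j)^{1/2}+u$ with probability at most $e^{-u^2/2}$. A union bound gives $|\langle W,A\rangle|\le C\bar k^{1/2}\|A\|_F$ with probability at least $1-e^{-\bar k}$. Since $\delta^2d_1\le Cd_1^3/D$, the result follows. $\square$

## S.6 Proof of Theorem 4

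Take $\Sigma_j=I$ for $j>1$. Put $n=d_1-1$ and $m=D/d_1$. Let $a\in\mathbb R^n$, and let $\mu\in\mathbb R^m$ be a vectorized rank-one tensor of order $p-1$. Let the first $n$ rows of $T_{(1)}$ form a standard Gaussian matrix $w$, and let the last row be
$$
y=w^\top a+\mu+g,
$$
where $g\sim N(0,I_m)$ is independent of $w$. This has the law of (1) with
$$
X=e_{d_1}\otimes\mu,\qquad \Sigma_1=LL^\top,\qquad L=\begin{pmatrix}I&0\\a^\top&1\end{pmatrix}.
$$
If $\check X_{(1)}$ has first $n$ rows $B$ and last row $b$, its loss is
$$
\|B\|_F^2+\|b-B^\top a-\mu\|^2. \tag{S9}
$$
Let $\mathcal A$ be the event that (S9) is at most $\|w\|_F^2/2$. We construct priors on $(a,\mu)$ under which $\mathbb P(\mathcal A)$ is arbitrarily small. This suffices, because $\|w\|_F^2$ is chi-squared with at least $D/2$ degrees of freedom, and so is below $D/4$ with probability at most $e^{-D/32}$.

*Case 1: $p=2$.* Take independent $a\sim N(0,t^2I)$ and $\mu\sim N(0,u^2I)$. For fixed $t$, as $u\to\infty$, the pairs $(w,y)$ and $(a,g)$ become independent up to a vanishing total variation error. Eliminating $\mu$, the second term of (S9) is
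$$
\|b-y+g+(w-B)^\top a\|^2 .
$$
On $\mathcal A$ we have $\|w-B\|_F\ge\|w\|_F/4$. Under independence, condition on everything except $a$. Some one-dimensional projection of $(w-B)^\top a$ is then normal with standard deviation at least $t\|w\|_F/(4\sqrt n)$. The event $\mathcal A$ confines it to an interval of length at most $2\|w\|_F$. Letting $u\to\infty$ and then $t\to\infty$ gives $\mathbb P(\mathcal A)\to0$.

*Case 2: $D<d_1^2$.* Now $m\le n$, so $w$ has full column rank almost surely. Take $a\sim N(0,u^2I)$. Independently, let $\mu$ be $t$ times a tensor product of independent standard Gaussian vectors.

Put $v=w^\top a$ and write $a=a_\perp+(w^\dagger)^\top v$. Given $w$, the vector $v\sim N(0,u^2w^\top w)$ is independent of $a_\perp$. For fixed $t$, as $u\to\infty$, the triple $(w,y,a_\perp)$ and the pair $(\mu,g)$ therefore become independent up to a vanishing total variation error.

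Put $Q=w^\dagger B$. Substituting $v=y-\mu-g$, the second term of (S9) is
$$
\|b-B^\top a_\perp-Q^\top y+Q^\top g+(Q-I)^\top\mu\|^2 .
$$
On $\mathcal A$ we have $\|wQ\|_F\le\|B\|_F\le\|w\|_F/\sqrt2$, which forces $\|Q-I\|\ge1/4$.

Under independence, condition on everything except $\mu$. Some one-dimensional projection of $(Q-I)^\top\mu$ is then a Gaussian polynomial $f$ of degree $p-1$ with standard deviation at least $t/4$. Again $\mathcal A$ confines it to an interval of length at most $2\|w\|_F$. The inequality of Carbery and Wright (2001) gives, for all $\xi>0$,
$$
\sup_z\mathbb P\{|f-z|\le\xi\operatorname{sd}(f)\}\le C\xi^{1/(p-1)} .
$$
Letting $u\to\infty$ and then $t\to\infty$ gives $\mathbb P(\mathcal A)\to0$. $\square$
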